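\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R_{\mathrm{sep}}}

\begin{document}

\title{The gain from joint source-channel coding on a photon-starved bosonic multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders who observe the two halves of a correlated classical source can make their light interfere constructively at a common receiver, and so outperform a separation strategy that compresses the source first. We determine how much this is worth when the light is faint. The source is memoryless with finite alphabets, and the channel is a beamsplitter followed by loss and thermal noise. The senders share a photon budget but no entanglement. Their states and the receiver's measurement are otherwise arbitrary. Let $\bar n$ be the budget plus the noise, in received photons per mode, and let $\lambda$ be the maximal correlation of the source given its common part. If $\lambda=0$, separation is optimal. If $\lambda>0$, we prove that the best rate exceeds the separation rate by the fraction
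\[
\exp\Big(-2\sqrt{\ln(1/\bar n)\ln(1/\lambda)}+O(\ln\ln(1/\bar n))\Big)\qquad\text{as }\bar n\to0 .
\]
The gain therefore vanishes, but more slowly than any power of $\bar n$. The sufficient condition of Wilde and Savov, applied to source blocks of any fixed length, yields a gain of at most a positive power of $\bar n$.
\end{abstract}

Suppose that two distant senders observe independent copies of a pair $(U,V)$, one seeing $U$ and the other $V$, and that a receiver must recover both from the output of a multiple access channel. Cover, El Gamal, and Salehi showed that the senders can profit from letting the correlation of the source survive in their codewords \cite{CES80}. Wilde and Savov carried this over to channels with classical inputs $X_1,X_2$ and a quantum output $B$ \cite{WS12}. They proved that reliable transmission is possible if, for some $p(s)p(x_1|u,s)p(x_2|v,s)$,
\begin{equation}
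\begin{aligned}
H(U|V)&<I(X_1;B|X_2VS), &\qquad H(UV|W)&<I(X_1X_2;B|WS),\\
H(V|U)&<I(X_2;B|X_1US), & H(UV)&<I(X_1X_2;B).
\end{aligned}
\label{eq:WS}
\end{equation}
Here $W$ is the common part of $U$ and $V$. The application they proposed is the bosonic multiple access channel \cite{YS05,AB22}. On that channel, the advantage of a quantum receiver over homodyne or heterodyne detection grows without bound as signal and noise become faint. How much can joint source-channel coding gain in this regime?

Correlation helps on this channel through interference. Let the senders spend a total of $P$ photons per mode, counted at the receiver, and let the noise contribute $N$ photons. If the two fields are equal, $2P$ signal photons arrive instead of $P$. Write
\[
g(x)=(x+1)\ln(x+1)-x\ln x,\qquad C(x)=g(N+x)-g(N).
\]
A \textit{separation} strategy compresses $W$ into a common message, and compresses the rest of the source into two private messages with a Slepian-Wolf code \cite{SW73}. It then uses a channel code for these three messages \cite{BN13}, with coherent states. If $c$ photons go to the common message, the private rates can add up to $C(P-c)$ and all three rates to $C(P+c)$. The constraints on the individual rates are met by dividing the other $P-c$ photons in proportion to the rates, because $C$ is concave. Separation therefore achieves
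\begin{equation}
\Rs=\max_{0\le c\le P}\ \min\left\{\frac{C(P+c)}{H(UV)},\ \frac{C(P-c)}{H(UV|W)}\right\}
\label{eq:sep}
\end{equation}
source symbols per mode, where a ratio with denominator zero is omitted. Without a common part, this is $C(P)/H(UV)$.

We know of no earlier converse for correlated sources on this channel, but its classical counterpart has been studied at length. On the Gaussian multiple access channel, hybrid digital-analog schemes save energy even with unlimited bandwidth \cite{JYHX13}, while separation is optimal if the senders do not know their phases \cite{AKC08}. The standard converse bounds the correlation of the inputs by the maximal correlation $\lambda$ of the source \cite{Wit75,KU11,LT10}. For a source without a common part, that argument gives the upper bound $C((1+\lambda)P)/H(UV)$ here. In faint light it leaves room for a gain by the constant factor $1+\lambda$.

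Our main result shows that the gain in fact disappears, although the phases are perfectly known, and it identifies the speed at which this happens. Let $R^*$ be the best rate over all codes, and let $\lambda\in[0,1)$ be the maximal correlation of $U$ and $V$ given $W$. Both are defined in Section~\ref{sec:task}. Put
\[
\beta=\ln\Big(1+\frac1{N+P}\Big),\qquad L=\ln\frac1\lambda .
\]

\begin{theorem}
\label{thm:main}
Let a memoryless source with finite alphabets be sent over the bosonic multiple access channel with noise $N\ge0$, by unentangled senders with total photon budget $P>0$. If $\lambda=0$, then $R^*=\Rs$. If $\lambda>0$, there are positive constants $\kappa_1,\kappa_2,\beta_0$, depending only on the source, such that
\begin{equation}
\kappa_1\,\beta^{1/2}e^{-2\sqrt{\beta L}}\ \le\ \frac{R^*}{\Rs}-1\ \le\ \kappa_2\,\beta^{5/4}e^{-2\sqrt{\beta L}}
\qquad\text{whenever }\beta\ge\beta_0 .
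\label{eq:main}
\end{equation}
The upper bound allows each sender arbitrary multimode states. The lower bound is achieved with coherent states.
\end{theorem}

The theorem is uniform in the ratio of $N$ to $P$. It covers the pure-loss channel $N=0$ as well as the wideband limit $P\to0$ at a small fixed $N$. The source enters the leading term of the exponent only through $\lambda$. For the three-point source of \cite{CES80}, for example, $\lambda=1/2$.

The exponent has a simple heuristic explanation. A good code conveys about $\beta$ nats per photon. A signal formed from products of $d$ source symbols retains correlation $\lambda^d$ between the senders. If the source is purified, each photon of such a signal disturbs only $d$ of its symbols. When a fraction $\delta$ of the symbols is disturbed, a photon therefore conveys at most about $d\ln(1/\delta)$ nats. The signal is competitive only while $\delta\lesssim e^{-\beta/d}$, so it gains about $\lambda^de^{-\beta/d}$. This is largest at $d=\sqrt{\beta/L}$.

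The best degree thus grows as the light fades. Our second theorem shows that no version of \eqref{eq:WS} with a fixed source block length can follow it. Let $p_*$ be the smallest positive value of $p(u,v)$.

\begin{theorem}
\label{thm:fixed}
Let $\lambda>0$. Suppose that the inequalities \eqref{eq:WS} hold, possibly with equality, for the block $(U^k,V^k)$ and finite alphabets, where the input letters label $m$-mode states that meet the photon budget on average. Then
\[
\frac km\left(1-\frac{\Theta_k}{H(UV|W)}\right)\le\Rs,\qquad\text{where}\quad
\Theta_k=\frac{(1+t_k)e^{-t_k}}{p_*},\quad t_k=\frac\beta k\tanh\frac{kL}2 .
\]
\end{theorem}

For fixed $k$ and small $N+P$, the quantity $\Theta_k$ is at most a positive power of $N+P$. Hence for every source with $\lambda>0$ and every $k$, the $k$-letter condition falls short of $R^*$ once $N+P$ is small enough. Dueck showed, with a specially constructed source and channel, that the classical single-letter condition is not necessary \cite{Due81}.

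Our proofs build on several known ideas. Shirani and Pradhan identified the conflict between the effective length of an encoder and the correlation it preserves \cite{SP19}. Superimposing an analog signal on a digital code is familiar from \cite{LT10}, and our analog signal consists of products of symbols, as in Sourlas's codes \cite{Sou89}. We measure wasted photons by the relative entropy to a thermal state, as in the theory of capacity per unit cost \cite{Ver90,DPW17}. Genie-aided converses for correlated sources appear in \cite{LW16}.

The main new ingredient is Lemma~\ref{lem:level}, a bosonic relative of the level-$d$ inequalities for Boolean functions \cite{OD14}. Its genie hands the receiver nearly parallel \textit{pure states}, one for each source symbol. These states have very little entropy, yet they expose every low-degree component of the signal.

Section~\ref{sec:task} defines the task. Section~\ref{sec:ach} proves the lower bound in Theorem~\ref{thm:main}, and Section~\ref{sec:conv} proves the upper bounds in both theorems. Section~\ref{sec:concl} lists some open questions.

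\section{Information Processing Task}
\label{sec:task}

All logarithms are natural. The pairs $Z_i=(U_i,V_i)$ are independent, with law $p(u,v)$ on a finite set and $H(UV)>0$. Join $u$ to $v$ whenever $p(u,v)>0$. The common part $W$ is the connected component of this bipartite graph that contains $(U,V)$. We define
\[
\lambda=\max_w\ \max_{\phi,\psi}\ \E\{\phi(U)\psi(V)\,|\,W=w\},
\]
where $\phi$ and $\psi$ are real functions that have mean zero and variance at most one given $W=w$. Then $\lambda<1$ \cite{Wit75}, and $\lambda=0$ exactly when $I(U;V|W)=0$.

One use of the channel takes one mode from each sender and delivers the mode
\[
\hat a=\sqrt{\eta_1}\,\hat a_1+\sqrt{\eta_2}\,\hat a_2+\sqrt{1-\eta_1-\eta_2}\,\hat e ,
\]
where $\eta_1,\eta_2>0$ and $\eta_1+\eta_2\le1$. The environment $\hat e$ is thermal and contributes $N$ photons to the output.

A $(k,m)$ code consists of $m$-mode states $\sigma_1(u^k)$ and $\sigma_2(v^k)$, together with a measurement of the $m$ output modes $B$ that estimates $(u^k,v^k)$. The channel input is $\sigma_1(U^k)\otimes\sigma_2(V^k)$. Writing $n(\sigma)$ for the total mean photon number of $\sigma$, we require
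\begin{equation}
\E\big\{\eta_1\,n(\sigma_1(U^k))+\eta_2\,n(\sigma_2(V^k))\big\}\le mP .
\label{eq:budget}
\end{equation}
The rate $R^*$ is the supremum of the limits of $k/m$ along sequences of codes with $k\to\infty$ and error probability tending to zero.

We use two facts about thermal states. Let $\tau_\nu$ be the thermal state with mean photon number $\nu>0$. Its eigenvalues are $(1-e^{-b})e^{-bn}$ for $n\ge0$, where $b=g'(\nu)=\ln(1+1/\nu)$. First, expanding the relative entropy shows that every $m$-mode state with $n(\sigma)<\infty$ satisfies
\begin{equation}
H(\sigma)=mg(\nu)+b\,[\,n(\sigma)-m\nu\,]-D(\sigma\|\tau_\nu^{\otimes m}).
\label{eq:identity}
\end{equation}
In particular, $H(\sigma)\le mg(n(\sigma)/m)$. Second, the vacuum minimizes the output entropy of $m$ uses of a thermal attenuator \cite{GHG15}. Our channel is a beamsplitter followed by such an attenuator, so
\begin{equation}
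H(B)\ge mg(N)\quad\text{for every input state.}
\label{eq:moe}
\end{equation}

We write $\tau_\nu(\alpha)$ for $\tau_\nu$ displaced by $\alpha$. Coherent inputs with amplitudes $x_j/\sqrt{\eta_j}$ produce the output $\tau_N(x_1+x_2)$. Averaging over a circular complex Gaussian displacement of variance $s$ turns $\tau_\nu(\alpha)$ into $\tau_{\nu+s}(\alpha)$.

\section{Achievability Proof}
\label{sec:ach}

This section proves the lower bound in \eqref{eq:main}. We take a few photons away from a Gaussian code and spend them on an analog signal whose two halves interfere constructively. By \eqref{eq:identity}, the extra received photons raise the output entropy, provided that the output stays close to thermal. The work lies in arranging the analog signal so that it does.

We place one source symbol at each point of the grid $\{1,\dots,d\}^r$, where $d,r\ge2$. We assign one mode to each of the $m=rd^{r-1}$ lines parallel to a coordinate axis. Each line has $d$ points, and each point lies on $r$ lines.

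\begin{lemma}
\label{lem:grid}
Let the symbols $Z_i=(U_i,V_i)$ on the grid be independent with a common law $p_0$ on a finite set. Let $\phi(U)$ and $\psi(V)$ be real, with mean zero, variance one, and absolute value at most $K$. For $a>0$ and each line $\ell$, put
\begin{equation}
F_{1,\ell}=\sqrt{\frac a2}\prod_{i\in\ell}\phi(U_i),\qquad
F_{2,\ell}=\sqrt{\frac a2}\prod_{i\in\ell}\psi(V_i),\qquad F_\ell=F_{1,\ell}+F_{2,\ell}.
\label{eq:signal}
\end{equation}
If $4aK^{2d}\le\sqrt\nu$, then the state $\bar\rho=\E\bigotimes_\ell\tau_\nu(F_\ell)$ satisfies
\[
\frac1mD(\bar\rho\|\tau_\nu^{\otimes m})\le
\frac{4a}{\sqrt\nu}\big(6K^2\sqrt{ra}\big)^d+\frac{16a^2}{\nu}\big(1+6K^4\sqrt{ra}\big)^d .
\]
\end{lemma}

\begin{proof}
Order the lines. By the chain rule,
\[
D(\bar\rho\|\tau_\nu^{\otimes m})=\sum_\ell D\big(\bar\rho_{B_{\le\ell}}\,\big\|\,\bar\rho_{B_{<\ell}}\otimes\tau_\nu\big).
\]
We fix a line $\ell$ and bound its term.

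\textbf{Reduction to a Product.} For a point $i\in\ell$, consider the $r-1$ other lines $\ell'$ through $i$. Let the system $G_i$ contain the coherent states $|F_{\ell'}\rangle$, together with a classical record of all symbols on these lines except $Z_i$. For different $i\in\ell$, these lines lie in different parallel hyperplanes. The pairs $(Z_i,G_i)$ are therefore independent and identically distributed. Let $\gamma_z$ be the state of $G_i$ given $Z_i=z$, and let $\bar\gamma=\sum_zp_0(z)\gamma_z$. These states have finite rank.

All modes other than $B_\ell$ can be produced from $G=(G_i)_{i\in\ell}$ by a channel. The channel samples the symbols that are neither on $\ell$ nor recorded in $G$, prepares the modes of the lines that miss $\ell$, and adds Gaussian noise to the coherent states. By data processing, our term is at most $D(\omega\|\sigma)$, where
\[
\omega=\E\Big\{\bigotimes_{i\in\ell}\gamma_{Z_i}\otimes\tau_\nu(F_\ell)\Big\},\qquad
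\sigma=\bar\gamma^{\otimes d}\otimes\tau_\nu .
\]

\textbf{Second Moment.} The relative entropy is at most the sandwiched R\'enyi divergence of order two, that is, $D(\omega\|\sigma)\le\ln\Tr\{\omega\sigma^{-1/2}\omega\sigma^{-1/2}\}$ (see \cite{BST18} for infinite dimensions). Appendix~\ref{app:calc} shows that for real $f$ and $f'$,
\begin{equation}
\Tr\big\{\tau_\nu(f)\,\tau_\nu^{-1/2}\,\tau_\nu(f')\,\tau_\nu^{-1/2}\big\}=e^{\zeta ff'},\qquad
\zeta=\frac2{\sqrt{\nu(\nu+1)}}\le\frac2{\sqrt\nu}.
\label{eq:gauss}
\end{equation}
Let $\Pi_z=p_0(z)\bar\gamma^{-1/2}\gamma_z\bar\gamma^{-1/2}$ be the square-root measurement. Then $\pi(z,z')=p_0(z)\Tr\{\gamma_z\Pi_{z'}\}$ is a probability distribution with both marginals equal to $p_0$. Draw the pairs $(Z_i,Z_i')$, $i\in\ell$, independently from $\pi$, and let $F_\ell'$ be the signal formed from the primed symbols. We obtain
\begin{equation}
D(\omega\|\sigma)\le\ln\E\, e^{\zeta F_\ell F_\ell'}\le\zeta\,\E\{F_\ell F_\ell'\}+\zeta^2\,\E\{F_\ell^2F_\ell'^2\}.
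\label{eq:second}
\end{equation}
The last step uses $\zeta|F_\ell F'_\ell|\le4aK^{2d}/\sqrt\nu\le1$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

\textbf{Weak Dependence.} Let $\gamma_{\rm vac}$ be the state of $G_i$ with its coherent states replaced by the vacuum. It does not depend on $Z_i$. Let $\alpha=(F_{\ell'})_{\ell'}$ be the vector of amplitudes in $G_i$, so that $\E|\alpha|^2\le2ra$. Since $\big\||\alpha\rangle\langle\alpha|-|0\rangle\langle0|\big\|_1\le2|\alpha|$,
\[
\|\pi-p_0\times p_0\|_1\le\sum_zp_0(z)\|\gamma_z-\bar\gamma\|_1
\le2\sum_zp_0(z)\|\gamma_z-\gamma_{\rm vac}\|_1\le4\,\E|\alpha|\le6\sqrt{ra}.
\]
Regard $\phi$ and $\psi$ as functions of $z$. For $\chi,\chi'\in\{\phi,\psi\}$ it follows that
\[
|\E_\pi\{\chi(Z)\chi'(Z')\}|\le6K^2\sqrt{ra},\qquad
\E_\pi\{\chi(Z)^2\chi'(Z')^2\}\le1+6K^4\sqrt{ra}.
\]
Expanding the products in \eqref{eq:signal} gives $|\E\{F_\ell F_\ell'\}|\le2a(6K^2\sqrt{ra})^d$. Using $F_\ell^2\le2F_{1,\ell}^2+2F_{2,\ell}^2$ gives $\E\{F_\ell^2F_\ell'^2\}\le4a^2(1+6K^4\sqrt{ra})^d$. Substitution into \eqref{eq:second} proves the lemma.
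\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\lambda>0$ and let $\beta$ be large. The constants implied by $O(\cdot)$ and $\asymp$ depend only on the source. Note that $N+P\asymp e^{-\beta}$.

\textbf{Choice of Parameters.} Appendix~\ref{app:calc} shows that
\begin{equation}
C(uP)=P\,(u\beta+O(1))\qquad\text{uniformly for }0\le u\le2 .
\label{eq:Cest}
\end{equation}
Since $C(P)\le\Rs H(UV)\le C(2P)$, we have $\Rs\asymp\beta P$. Let $c$ attain the maximum in \eqref{eq:sep}. Then $C(P-c)\ge\Rs H(UV|W)$, and \eqref{eq:Cest} gives $P-c\asymp P$.

Let $w_*,\phi,\psi$ attain the maximum that defines $\lambda$. Put $p_0=p(\cdot,\cdot|w_*)$, let $K$ bound $|\phi|$ and $|\psi|$, and let $J=\lceil2/p(w_*)\rceil$. For a constant $\varepsilon\in(0,1]$, set
\[
y=\sqrt{\beta L},\qquad d=\lceil y/L\rceil,\qquad a=\varepsilon\beta^{1/2}e^{-y}P,\qquad\Gamma=\frac{a\lambda^d}{9P}.
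\]
Then $\lambda e^{-y}\le\lambda^d\le e^{-y}$ and $yd\ge\beta$. Let $r$ be the least positive integer with $Jd/r<(1+\Gamma)\Rs$. We have $r\asymp1/(\beta^{1/2}P)$, and so $ra\asymp\varepsilon e^{-y}$, with constants independent of $\varepsilon$. We fix $\varepsilon$ so small that
\begin{equation}
6K^2\sqrt{ra}\le\lambda e^{-y/2}.
\label{eq:eps}
\end{equation}

We will send $k=Jd^r$ source symbols in $m=rd^{r-1}$ modes. By the choice of $r$,
\begin{equation}
\Big(1-\frac1r\Big)(1+\Gamma)\Rs\le\frac km<(1+\Gamma)\Rs .
\label{eq:rate}
\end{equation}
Here $\Gamma\asymp\beta^{1/2}e^{-2y}$, while $1/r=O(\beta^{1/2}e^{-\beta})=o(\Gamma)$. It is therefore enough to show that $k/m$ is achievable.

\textbf{Code Generation.} Both senders know $W^k$. If at least $d^r$ of its entries equal $w_*$, they place the first $d^r$ corresponding source symbols on the grid and form the vectors $F_1(U^k)$ and $F_2(V^k)$ of \eqref{eq:signal}. Otherwise they set $F_1=F_2=0$. By Chebyshev's inequality, the first case has probability at least $1/2$. Let $\bar a\in[a/2,a]$ be $a$ times this probability. Per mode, the analog signal costs $\bar a$ photons and delivers $\bar a(1+\lambda^d)$.

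Since $H(U|V)+H(V|U)=H(UV|W)-I(U;V|W)<H(UV|W)$, we can fix $\mu_1$ and $\mu_2$ with
\begin{equation}
\mu_1+\mu_2=1,\qquad\mu_1H(UV|W)>H(U|V),\qquad\mu_2H(UV|W)>H(V|U).
\label{eq:split}
\end{equation}
Put $s_j=\mu_j(P-c)-\bar a/2$, which equals $(\mu_j-o(1))(P-c)$. Let $S,\xi_1,\xi_2\in\mathbb C^m$ be independent of each other and of the source. Their coordinates are independent circular Gaussian variables with variances $c/2$, $s_1$, and $s_2$, respectively. Sender $j$ transmits the coherent state with amplitude $X_j/\sqrt{\eta_j}$, where
\[
X_1=S+\xi_1+F_1(U^k),\qquad X_2=S+\xi_2+F_2(V^k).
\]
The cost per mode is $c+s_1+s_2+\bar a=P$. We verify \eqref{eq:WS} for the block $(U^k,V^k)$, whose common part is $W^k$. Throughout, $H(B|X_1X_2)=mg(N)$.

\textbf{The Individual Conditions.} Conditioning also on $U^k$ leaves only $\xi_1$ random. Hence, by the concavity of $C$,
\[
I(X_1;B|X_2V^kS)\ge mC(s_1)\ge m(\mu_1-o(1))\,C(P-c)\ge m(\mu_1-o(1))\,\Rs H(UV|W).
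\]
This exceeds $kH(U|V)$ by \eqref{eq:rate} and \eqref{eq:split}. The condition for the second sender follows in the same way.

\textbf{The Sum Conditions.} Put $\nu_\pm=N+P\pm c-\bar a$. Given $W^k$ and $S$, the output is, up to a displacement, the analog signal in thermal noise $\nu_-$. Given only $W^k$, it is the analog signal in thermal noise $\nu_+$. Whenever the grid is used, its symbols are conditionally independent with law $p_0$.

We have $\nu_\pm\asymp N+P\asymp e^{-\beta}$ and $K^{2d}=e^{O(\sqrt\beta)}$, so Lemma~\ref{lem:grid} applies at both noise levels. By \eqref{eq:eps} and $yd\ge\beta$, its first term is $O(a\lambda^d)$. Also $(1+6K^4\sqrt{ra})^d\to1$, so its second term is $O(a^2/P)=O(\beta^{1/2}a\lambda^d)$.

Let $H_-=H(B|W^kS)$ and $H_+=H(B|W^k)$. Averaging \eqref{eq:identity} over $W^k$ gives
\begin{align*}
\frac1mH_\pm&\ge g(\nu_\pm)+g'(\nu_\pm)\,\bar a(1+\lambda^d)-O(\beta^{1/2}a\lambda^d)\\
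&\ge g(\nu_\pm+\bar a)+\tfrac13\beta a\lambda^d\\
&=g(N+P\pm c)+3\beta P\,\Gamma .
\end{align*}
The second inequality uses the concavity of $g$, together with $g'(\nu_\pm)\ge\beta-\ln2$ and $\bar a\ge a/2$. By \eqref{eq:Cest}, $C(P\pm c)\le3\beta P$. Since $H(B)\ge H_+$, we conclude from \eqref{eq:sep} and \eqref{eq:rate} that
\begin{align*}
I(X_1X_2;B|W^kS)&\ge m(1+\Gamma)\,C(P-c)>kH(UV|W),\\
I(X_1X_2;B)&\ge m(1+\Gamma)\,C(P+c)>kH(UV).
\end{align*}

All four inequalities in \eqref{eq:WS} hold strictly. Appendix~\ref{app:finite} passes to finite alphabets and a finite-dimensional output, and it accounts for the photon constraint. The theorem of \cite{WS12} then shows that $k/m$ is achievable.
\end{proof}

If the source has no common part, then $c=0$ and sender $j$ spends $\mu_jP$ photons. In that case \eqref{eq:main} also holds under separate budgets $\mu_1P$ and $\mu_2P$, for any fixed split that satisfies \eqref{eq:split}. The constants then depend on the split as well.

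\section{Converse Proof}
\label{sec:conv}

The converse weighs the benefit of interference against its cost. The extra received photons come from the mean fields of the senders, and mostly from components that depend on few source symbols. We first show that such components push the output away from a thermal state, whatever states the senders use. We then show that the resulting loss of entropy outweighs the benefit, up to a small remainder.

We need the Efron-Stein decomposition \cite[Chapter~8]{OD14}. If $Z_1,\dots,Z_k$ are independent, every function $F$ of $Z=(Z_1,\dots,Z_k)$ with values in $\mathbb C^m$ has a unique expansion $F=\sum_{T\subseteq\{1,\dots,k\}}F^T$. Here $F^T$ depends only on the variables in $T$ and has mean zero in each of them. The terms are orthogonal with respect to the norm $\|F\|^2=\E|F(Z)|^2$. The part of degree $d$ is $F^{(d)}=\sum_{|T|=d}F^T$.

\begin{lemma}
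\label{lem:level}
Let $Z_1,\dots,Z_k$ be independent, and suppose that each takes every one of its values with probability at least $p_*$. Let $\rho_z$ be $m$-mode states of finite mean photon number, with mean field $F(z)=(\Tr\{\hat a_l\rho_z\})_{l=1}^m$. Then for all $\nu>0$ and $t\ge0$, with $b=g'(\nu)$,
\begin{equation}
D\big(\E\rho_Z\,\big\|\,\tau_\nu^{\otimes m}\big)\ \ge\ \sum_{d=0}^k(b-dt)_+\,\|F^{(d)}\|^2-\frac k{p_*}(1+t)e^{-t}.
\label{eq:level}
\end{equation}
\end{lemma}

\begin{proof}
Put $x=e^{-b}$ and $\Lambda(q,q')=(\ln q-\ln q')/(q-q')$, with $\Lambda(q,q)=1/q$. We use the following inequality, proved in Appendix~\ref{app:side}. Let $\omega_{GB}$ be a state of a finite-dimensional system $G$ and $m$ modes of finite mean photon number. Suppose that $\omega_G=\sum_iq_i|i\rangle\langle i|$ with all $q_i>0$, and let $M_l=\Tr_B\{\hat a_l\,\omega_{GB}\}$. Then
\begin{equation}
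D(\omega_{GB}\|\omega_G\otimes\tau_\nu^{\otimes m})\ge(1-x)\sum_l\sum_{i,j}|\langle j|M_l|i\rangle|^2\,\Lambda(q_i,xq_j).
\label{eq:side}
\end{equation}

Let $\delta=e^{-t}/p_*$, and suppose first that $\delta\ge1$. With $G$ trivial, \eqref{eq:side} reads $D(\rho_z\|\tau_\nu^{\otimes m})\ge b|F(z)|^2$. Hence
\[
D(\E\rho_Z\|\tau_\nu^{\otimes m})=\E D(\rho_Z\|\tau_\nu^{\otimes m})-I(Z;B)\ge b\|F\|^2-k\ln(1/p_*).
\]
This implies \eqref{eq:level}, because $(1+t)e^{-t}$ is decreasing and $t\le\ln(1/p_*)$. From now on, $\delta<1$.

\textbf{The Genie.} For each position $n$, let $p_n$ be the law of $Z_n$. When $Z_n=z$, the genie supplies the pure state
\[
|g_z\rangle=\sqrt{1-\delta}\,|\varnothing\rangle+\sqrt\delta\,|z\rangle ,
\]
where $|\varnothing\rangle$ and the vectors $|z\rangle$ are orthonormal. Let $G_n$ be the span of these states, and let
\[
|\Omega_n\rangle=\sum_z\sqrt{p_n(z)}\,|z\rangle^{A_n}|g_z\rangle^{G_n}
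\]
purify their average $\omega_{G_n}$. The marginal of $|\Omega_n\rangle$ on $A_n$ is
\[
\omega_{A_n}=(1-\delta)\,|\sqrt{p_n}\rangle\langle\sqrt{p_n}|+\delta\,\mathrm{diag}(p_n),\qquad
|\sqrt{p_n}\rangle=\sum_z\sqrt{p_n(z)}\,|z\rangle .
\]
The two marginals have the same eigenvalues, and these lie between $\delta p_*=e^{-t}$ and $1$. The usual bound on the entropy of a mixture gives
\[
H(G_n)\le-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln(1/p_*)\le\delta(1+t).
\]
Let $G=G_1\cdots G_k$, let $|g_Z\rangle=\bigotimes_n|g_{Z_n}\rangle$, and let $\omega_{GB}=\E\{|g_Z\rangle\langle g_Z|\otimes\rho_Z\}$. Since $B$ is prepared from $Z$, we have $I(G;B)\le I(G;Z)=H(G)$. Therefore
\begin{align}
D(\E\rho_Z\|\tau_\nu^{\otimes m})&=D(\omega_{GB}\|\omega_G\otimes\tau_\nu^{\otimes m})-I(G;B)\nonumber\\
&\ge D(\omega_{GB}\|\omega_G\otimes\tau_\nu^{\otimes m})-k\delta(1+t).
\label{eq:genie}
\end{align}

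\textbf{A Quadratic Form.} Fix a mode $l$, and let $f$ be the $l$th coordinate of $F$. Let $|\Omega\rangle=\bigotimes_n|\Omega_n\rangle$, with Schmidt decomposition $\sum_i\sqrt{q_i}\,|i\rangle^A|i\rangle^G$. Let $f$ act on $A$ as the operator $\sum_zf(z)|z\rangle\langle z|$, and write $f|\Omega\rangle=\sum_{i,j}c_{ij}|i\rangle^A|j\rangle^G$. Then
\[
M_l=\E\{f(Z)|g_Z\rangle\langle g_Z|\}=\Tr_A\{f|\Omega\rangle\langle\Omega|\},\qquad\text{so that}\qquad
\langle j|M_l|i\rangle=c_{ij}\sqrt{q_i}.
\]
We have $q_i\Lambda(q_i,xq_j)=\Lambda(1,xq_j/q_i)$. The contribution of mode $l$ to \eqref{eq:side} is thus
\begin{equation}
(1-x)\,\langle\Omega|\,f^\dagger\,\Lambda(1,x\Delta)\,f\,|\Omega\rangle,\qquad
\Delta=\bigotimes_n\Delta_n,\qquad\Delta_n=\omega_{A_n}^{-1}\otimes\omega_{G_n}.
\label{eq:form}
\end{equation}

\textbf{Separation of Degrees.} The positive operator $\Delta_n$ fixes $|\Omega_n\rangle$ and has norm at most $e^t$. Hence $\Delta$ preserves each of the mutually orthogonal subspaces
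\[
\mathcal H_T=\bigotimes_{n\in T}|\Omega_n\rangle^\perp\otimes\bigotimes_{n\notin T}\mathbb C|\Omega_n\rangle,
\]
and its norm on $\mathcal H_T$ is at most $e^{t|T|}$.

The vector $f^T|\Omega\rangle$ lies in $\mathcal H_T$. Indeed, for $n\notin T$ it contains $|\Omega_n\rangle$ as a tensor factor. For $n\in T$, contracting it with $\langle\Omega_n|$ averages $f^T$ over $Z_n$, which gives zero.

The function $\Lambda(1,\cdot)$ is positive and decreasing. If $|T|=d$ and $dt<b$, then on $\mathcal H_T$,
\[
(1-x)\,\Lambda(1,x\Delta)\ge(1-x)\,\Lambda(1,xe^{dt})=\frac{1-x}{1-xe^{dt}}\,(b-dt)\ge b-dt .
\]
The squared norm of $f^T|\Omega\rangle$ is $\E|f^T|^2$. So \eqref{eq:form} is at least $\sum_T(b-|T|t)_+\,\E|f^T|^2$. Summing over the modes and using \eqref{eq:side} and \eqref{eq:genie} proves the lemma.
\end{proof}

We now apply the lemma to the channel. For $\lambda>0$, put $y=\sqrt{\beta L}$ and
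\begin{equation}
\Theta=\frac2{p_*}\int_0^\infty(u+y^2)\,e^{-u-y^2/u}\,du=\frac4{p_*}\big[y^2K_2(2y)+y^3K_1(2y)\big],
\label{eq:Theta}
\end{equation}
where $K_1$ and $K_2$ are modified Bessel functions. Their standard asymptotics give $\Theta=O(y^{5/2}e^{-2y})$ as $y\to\infty$. The next proposition holds for all $N\ge0$ and $P>0$.

\begin{proposition}
\label{prop:outer}
Let $S$ be a finite-valued random variable independent of the source. Let the $m$-mode inputs $\sigma_1(U^k,S)$ and $\sigma_2(V^k,S)$ satisfy the photon constraint on average. If $\lambda>0$, there is a $c\in[0,P]$ such that
\[
H(B)\le mg(N+P+c),\qquad H(B|W^kS)\le mg(N+P-c)+k\min\{\Theta,\Theta_k\}.
\]
If $\lambda=0$, the same holds without the last term.
\end{proposition}

\begin{proof}
The argument has four stages.

\textbf{Photon Count.} Let $F_j$ be $\sqrt{\eta_j}$ times the mean field of $\sigma_j$. The output has mean field $F=F_1+F_2$. Put
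\[
c=\frac2m\,\mathrm{Re}\,\E\langle F_1,F_2\rangle .
\]
Since $|F_j|^2\le\eta_jn(\sigma_j)$, we have $|c|\le P$. The input is a product state given the source and $S$, so the mean output photon number is at most $m(N+P+c)$. This gives the bound on $H(B)$. If $c<0$, then $H(B|W^kS)\le H(B)\le mg(N+P)$, and both claims hold with $c$ replaced by zero. We therefore assume that $c\ge0$.

\textbf{Interference in Each Degree.} Condition on $W^k=w^k$ and $S=s$. The pairs $Z_n=(U_n,V_n)$ remain independent. Each has maximal correlation at most $\lambda$, and each takes its values with probabilities at least $p_*$.

Take Efron-Stein decompositions under this conditional law. Because the pairs are independent, $F_1^T$ is a function of $(U_n)_{n\in T}$ alone, and $F_2^T$ is a function of $(V_n)_{n\in T}$ alone. Conditional expectation given $V_n$ has norm at most $\lambda$ on the mean-zero functions of $U_n$, and operator norms multiply under tensor products. Hence the numbers $I_d=2\,\mathrm{Re}\,\E\langle F_1^{(d)},F_2^{(d)}\rangle$ satisfy
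\[
I_d\le\lambda^d\big(\|F_1^{(d)}\|^2+\|F_2^{(d)}\|^2\big)=\lambda^d\big(\|F^{(d)}\|^2-I_d\big),
\]
where $\lambda^0=1$. For $\lambda>0$, this says that
\begin{equation}
2I_d\le h(d)\,\|F^{(d)}\|^2,\qquad h(z)=\frac2{1+e^{Lz}} .
\label{eq:h}
\end{equation}

\textbf{Averaging over Genies.} Let $0<\nu\le N+P$, so that $b=g'(\nu)\ge\beta$. Let $\bar\rho$ be the output state given $(w^k,s)$. We claim that
\begin{equation}
D(\bar\rho\|\tau_\nu^{\otimes m})\ge2b\sum_dI_d-k\min\{\Theta,\Theta_k\}.
\label{eq:penalty}
\end{equation}
For $z\ge0$ we have $0\le h''(z)\le2L^2e^{-Lz}$. Integration by parts gives
\[
h(d)=\int_0^\infty\Big(1-\frac dz\Big)_+z\,h''(z)\,dz .
\]
The case $d=0$ shows that $zh''(z)\,dz$ is a probability measure. Apply Lemma~\ref{lem:level} with $t=b/z$, and average over this measure. The first term of \eqref{eq:level} becomes $b\sum_dh(d)\|F^{(d)}\|^2$, which is at least $2b\sum_dI_d$ by \eqref{eq:h}. Since $(1+t)e^{-t}$ is decreasing and $b\ge\beta$, the subtracted term is at most
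\[
\frac k{p_*}\int_0^\infty\Big(1+\frac\beta z\Big)e^{-\beta/z}\;2L^2z\,e^{-Lz}\,dz=k\Theta .
\]

Alternatively, apply Lemma~\ref{lem:level} with the single value $t=b(1-h(k))/k$. Since $1-h(k)=\tanh(kL/2)$, we have $t\ge t_k$. The convexity of $h$ gives $b-dt\ge b\,h(d)$ for $0\le d\le k$. We obtain the same first term, and the subtracted term is at most $k\Theta_k$. This proves \eqref{eq:penalty}.

If $\lambda=0$, then $I_d=0$ for $d\ge1$ and $2I_0\le\|F^{(0)}\|^2$. Letting $t\to\infty$ in Lemma~\ref{lem:level} gives \eqref{eq:penalty} without its last term.

\textbf{Entropy Bound.} The average of $\sum_dI_d$ over $(w^k,s)$ is $mc$. Averaging \eqref{eq:identity} and \eqref{eq:penalty} therefore gives
\begin{align*}
H(B|W^kS)&\le mg(\nu)+bm\,(N+P+c-\nu)-2bmc+k\min\{\Theta,\Theta_k\}\\
&=mg(\nu)+bm\,(N+P-c-\nu)+k\min\{\Theta,\Theta_k\},
\end{align*}
again without the last term if $\lambda=0$. Take $\nu=N+P-c$, or let $\nu\downarrow0$ if this number is zero.
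\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Consider a sequence of codes with vanishing error probability. Fano's inequality and \eqref{eq:moe} give, with $\epsilon_k\to0$,
\begin{align*}
k\,[H(UV)-\epsilon_k]&\le I(U^kV^k;B)\le H(B)-mg(N),\\
k\,[H(UV|W)-\epsilon_k]&\le I(U^kV^k;B|W^k)\le H(B|W^k)-mg(N).
\end{align*}
Let $\lambda>0$. By Proposition~\ref{prop:outer} with $S$ trivial, the right-hand sides are at most $mC(P+c)$ and $mC(P-c)+k\Theta$, for some $c\in[0,P]$. Comparing with \eqref{eq:sep} and letting $k\to\infty$, we find that
\[
R^*\left(1-\frac\Theta{H(UV|W)}\right)\le\Rs
\]
for all $N$ and $P$. Since $\Theta=O(\beta^{5/4}e^{-2\sqrt{\beta L}})$, the upper bound in \eqref{eq:main} follows. If $\lambda=0$, the same argument without $\Theta$ gives $R^*\le\Rs$, and the separation strategy attains this rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
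Let $\sigma_1(u^k,s)$ be the average of the first sender's states under $p(x_1|u^k,s)$, and define $\sigma_2(v^k,s)$ likewise. By \eqref{eq:moe}, the two sum conditions in \eqref{eq:WS} imply
\[
kH(UV)\le H(B)-mg(N),\qquad kH(UV|W)\le H(B|W^kS)-mg(N).
\]
By Proposition~\ref{prop:outer}, the right-hand sides are at most $mC(P+c)$ and $mC(P-c)+k\Theta_k$. Comparison with \eqref{eq:sep} finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have determined, up to a factor polynomial in $\beta$, the advantage of joint source-channel coding over separation for two unentangled senders on a photon-starved bosonic channel. For a fixed finite source, only the common part provides a relative gain from interference that survives in the limit. The remaining correlation is worth a fraction $\exp(-2\sqrt{\beta L}+O(\ln\beta))$ of the rate, and products of about $\sqrt{\beta/L}$ source symbols collect it.

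Several questions remain open:
\begin{enumerate}
\item What is the correct power of $\beta$ in \eqref{eq:main}?
\item For a given $p_*$, the remainder \eqref{eq:Theta} depends only on the product $\beta L$. What is the limiting gain for nearly identical sources, when $\lambda\to1$ with $\beta L$ held fixed?
\item How does the gain depend on the number of senders?
\item Our converse expresses interference through mean fields, which requires unentangled senders. How does the correlation of the source interact with shared entanglement?
\end{enumerate}

\appendix

\section{Relative Entropy to a Thermal State with Side Information}
\label{app:side}

We prove \eqref{eq:side}. As in proofs of Gaussian extremality \cite{WGC06}, we use an interferometer to spread each mode over many modes. A second-order expansion then produces the Bogoliubov-Kubo-Mori quadratic form, which is one of Petz's quasi-entropies \cite{Pet86}.

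\textbf{Splitting the Modes.} To each mode $\hat a_l$, adjoin $n-1$ independent modes in the state $\tau_\nu$. Apply a passive interferometer in which each of the $n$ outputs receives amplitude $1/\sqrt n$ from $\hat a_l$. The state $\tau_\nu^{\otimes n}$ is invariant, so the relative entropy in \eqref{eq:side} does not change.

Each output has the form $\hat a_l\sin\theta+\hat e\cos\theta$, where $\sin\theta=1/\sqrt n$ and $\hat e$ is in the state $\tau_\nu$, independently of $GB$. Let $\omega_l^\theta$ be the joint state of $G$ and one such output, and let $\sigma=\omega_G\otimes\tau_\nu$. The relative entropy equals minus the conditional entropy of the modes given $G$, plus a term that is additive over the modes. Strong subadditivity therefore gives
\begin{equation}
D(\omega_{GB}\|\omega_G\otimes\tau_\nu^{\otimes m})\ge\sum_l\frac{D(\omega_l^\theta\|\sigma)}{\sin^2\theta}.
\label{eq:splitting}
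\end{equation}

\textbf{Expansion of One Term.} Fix $l$ and drop it from the notation. The state $\omega^\theta$ is obtained by applying $\exp\theta(\hat a\hat e^\dagger-\hat a^\dagger\hat e)$ to $\omega_{GB}\otimes\tau_\nu$ and tracing out $B$. The generator has a finite second moment in this product state. Hence $\omega^\theta=\sigma+\theta\dot\omega+o(\theta)$ in trace norm, where $\dot\omega$ is $M\otimes[\hat e^\dagger,\tau_\nu]$ plus its adjoint.

Let $\tau(s)=(1-x)x^s$ be the probability of $s$ photons in $\tau_\nu$. The vectors $|i,s\rangle$ diagonalize $\sigma$, with eigenvalues $q_i\tau(s)$. The only nonzero entries of $\dot\omega$ in this basis are
\begin{equation}
\langle j,s+1|\,\dot\omega\,|i,s\rangle=\langle j|M|i\rangle\,\sqrt{s+1}\,(1-x)\,\tau(s)
\label{eq:entries}
\end{equation}
and their conjugates.

Denote these basis vectors by $\alpha$ and their eigenvalues by $\sigma_\alpha$. Fix a photon cutoff $s_0$. Define a Hermitian operator $Y$ of finite rank by $Y_{\alpha\alpha'}=\Lambda(\sigma_\alpha,\sigma_{\alpha'})\,\dot\omega_{\alpha\alpha'}$ when both photon numbers are at most $s_0$, and $Y_{\alpha\alpha'}=0$ otherwise. Then $\Tr\{\sigma Y\}=0$. Put
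\[
Q=\Tr\{\dot\omega Y\}=\sum_{\alpha,\alpha'}\frac{|Y_{\alpha\alpha'}|^2}{\Lambda(\sigma_\alpha,\sigma_{\alpha'})}.
\]
The Duhamel expansion, applied in the finite-dimensional block on which $Y$ acts, gives
\[
\Tr\exp(\ln\sigma+\theta Y)=1+\tfrac12\theta^2Q+O(\theta^3).
\]
By the Gibbs variational principle,
\[
D(\omega^\theta\|\sigma)\ge\theta\Tr\{\omega^\theta Y\}-\ln\Tr\exp(\ln\sigma+\theta Y)=\tfrac12\theta^2Q+o(\theta^2).
\]

Let $n\to\infty$ in \eqref{eq:splitting}, and then let $s_0\to\infty$. By \eqref{eq:entries} and the homogeneity of $\Lambda$, the number $Q/2$ increases to
\[
(1-x)^2\sum_{s\ge0}(s+1)\,\tau(s)\ \sum_{i,j}|\langle j|M|i\rangle|^2\,\Lambda(q_i,xq_j).
\]
Since $\sum_s(s+1)\tau(s)=1/(1-x)$, this proves \eqref{eq:side}.

\section{Two Calculations}
\label{app:calc}

\textbf{Proof of \eqref{eq:gauss}.} With $e^b=1+1/\nu$, we have
\[
\tau_\nu(f)=\int\frac{d^2\alpha}{\pi\nu}\,e^{-|\alpha-f|^2/\nu}\,|\alpha\rangle\langle\alpha|,\qquad
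|\langle\alpha|\tau_\nu^{-1/2}|\alpha'\rangle|^2=(1+\nu)\,e^{-|\alpha|^2-|\alpha'|^2+2e^{b/2}\mathrm{Re}\,\bar\alpha\alpha'}.
\]
The trace in \eqref{eq:gauss} is therefore
\[
\frac{1+\nu}{\pi^2\nu^2}\,e^{-(f^2+f'^2)/\nu}\iint d^2\alpha\,d^2\alpha'\,
\exp\Big(-e^b\big(|\alpha|^2+|\alpha'|^2\big)+2e^{b/2}\,\mathrm{Re}\,\bar\alpha\alpha'+\frac2\nu\,\mathrm{Re}(f\alpha+f'\alpha')\Big).
\]
The $2\times2$ matrix of the quadratic form is positive definite, with determinant $e^b/\nu$. Its inverse has diagonal entries $\nu$ and off-diagonal entries $\nu e^{-b/2}$. The integral thus equals
\[
\pi^2\nu\,e^{-b}\exp\big[(f^2+f'^2+2e^{-b/2}ff')/\nu\big].
\]
Hence the trace is $\exp(2e^{-b/2}ff'/\nu)=e^{\zeta ff'}$.

\textbf{Proof of \eqref{eq:Cest}.} For $0<u\le2$, the concavity of $g$ gives
\[
C(uP)\ge uP\,g'\big(2(N+P)\big)\ge uP\,(\beta-\ln2).
\]
For the other direction, put $z=N+uP$. Concavity and $g(0)=0$ give
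\[
C(uP)\le uP\,\frac{g(z)}z=uP\Big(g'(z)+\frac{\ln(1+z)}z\Big)\le uP\,(g'(z)+1).
\]
If $u\ge1$, then $g'(z)\le\beta$. If $u<1$, then $z\ge u(N+P)$, so $g'(z)\le\beta+\ln(1/u)$. The bound $u\ln(1/u)\le1$ completes the proof.

\section{Finite Alphabets and the Photon Constraint}
\label{app:finite}

The theorem of \cite{WS12} concerns finite input alphabets and a finite-dimensional output, and it has no cost constraint. We reduce the code of Section~\ref{sec:ach} to that setting. The numbers $k$ and $m$ stay fixed.

First replace each Gaussian coordinate of $S$, $\xi_1$, and $\xi_2$ by its conditional expectation with respect to a finite partition of $\mathbb C$. This keeps the means equal to zero and strictly lowers each sender's photon cost. As the partitions are refined, the averaged output states converge in trace norm. Each of our four lower bounds was a finite average of entropies of such states, up to displacements, minus the constant $mg(N)$. Entropy is lower semicontinuous, so the strict inequalities \eqref{eq:WS} hold for a sufficiently fine partition.

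Next let the receiver test whether the output contains at most $n_0$ photons, and replace it by an erasure flag if it does not. Each information quantity in \eqref{eq:WS} is a finite average of relative entropies. These are also lower semicontinuous, so the strict inequalities survive for large $n_0$.

Finally, the proof in \cite{WS12} draws the codewords letter by letter from the given distributions and shows that the expected error probability tends to zero. The letter costs are now bounded. By the law of large numbers, each sender's source-averaged cost converges in probability, over the random code, to its mean. That mean is strictly below the sender's share of the budget. Hence there is a sequence of codes that satisfies \eqref{eq:budget}, keeps each sender within that share, and has vanishing error probability.

\end{document}
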